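\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,enumitem,fullpage,hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}[assumption]{Definition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{lemma}[assumption]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[assumption]{Remark}

\newcommand{\Prob}{\mathscr{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\textup{supp}}
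\newcommand{\Law}{\textup{Law}}
\newcommand{\Lip}{\textup{Lip}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\title{An invariance principle for $q$-Bass martingales\\ and a non-local Dupire equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $q$-Bass martingale connects two marginals in convex order by an increasing transformation of a reference law $q$. We study concatenations of such martingales along a continuum of marginals, as the time step vanishes. Let the marginals be square-integrable, with call prices absolutely continuous in time, and let $q$ be attracted to a non-Gaussian stable law. Then the chains converge in Skorokhod space to a Markov martingale that depends on $q$ only through the index and the skewness of that law. More generally, every atomless L\'evy measure of infinite mass selects a martingale with the given marginals. For smooth call surfaces, the stable limits are purely discontinuous and are described by a non-local analogue of Dupire's equation, which always has a unique solution. Dupire's diffusion is the limit exactly when $q$ is attracted to the Gaussian law.
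\end{abstract}

\section{Introduction}
Bass \cite{Ba83} built a martingale with a given terminal law by applying an increasing map to a Gaussian variable and taking conditional expectations. Backhoff-Veraguas, Beiglb\"ock, Huesmann and K\"allblad \cite{BBHK20} extended the construction to two marginals, and Conze and Henry-Labord\`ere \cite{CH21} concatenated it over several maturities to obtain a calibrated pricing model. When the maturities become dense, this model converges to the local volatility model of Dupire \cite{Du94}; see \cite[Section 1.4.6]{BBHK20} and \cite[Corollary 2.6]{AMP25}. The proof rests on Lowther's results \cite{Lo08a,Lo08b}, by which a continuous strong Markov martingale is determined by its marginals.

Tschiderer \cite{Ts24} replaced the Gaussian law by a general reference measure $q$. On the real line, Acciaio and Marini proved that the resulting $q$-Bass martingales exist for every absolutely continuous $q$, first for finitely supported initial laws \cite{AM26a} and then in general \cite{AM26b}. Their geometric argument asks for no moment of $q$. It therefore allows one to calibrate a model to finitely many maturities with, say, Cauchy noise. The present article asks what is left of the choice of $q$ when all maturities are prescribed. The answer follows the classification of domains of attraction, and it produces a counterpart of Dupire's model for each stable process.

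\paragraph{The $q$-Bass martingale.}
Let $\mu\preceq_c\nu$ be in convex order, and write $C_\eta(k)=\int(x-k)^+\eta(dx)$. The pair $(\mu,\nu)$ is irreducible if $\{C_\mu<C_\nu\}$ is an interval of full $\mu$-measure. We use the following existence result.

\begin{theorem}[{\cite[Theorem 1.1]{AM26b}}]\label{thm:AM}
Let $\mu,\nu\in\Prob_1(\RR)$ form an irreducible pair and let $q\ll\lambda$. There is $\alpha\in\Prob(\RR)$ such that, with $T=Q_\nu\circ F_{\alpha\ast q}$, the map $S=q\star T$ is strictly increasing on a set of full $\alpha$-measure and $S_\#\alpha=\mu$.
\end{theorem}

If $Y\sim\alpha$ and $Z\sim q$ are independent, the law of $(S(Y),T(Y+Z))$ is called a \emph{$q$-Bass martingale} from $\mu$ to $\nu$, with Bass measure $\alpha$. Replacing $Z$ by $cZ+d$, $c>0$, does not change the notion.

A general pair $\mu\preceq_c\nu$ is decomposed as in \cite[Theorem A.4]{BJ16}. For each component $(k_-,k_+)$ of $\{C_\mu<C_\nu\}$, the restriction of $\mu$ to $(k_-,k_+)$ forms, after normalization, an irreducible pair with a part of $\nu$ whose support has endpoints $k_\pm$. The remaining parts of $\mu$ and $\nu$ coincide. We apply Theorem~\ref{thm:AM} to each component, leave the remaining mass in place, and keep the name $q$-Bass martingale. Our results hold for every choice of the Bass measures.

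\paragraph{Bass chains.}
A \emph{peacock} is a family $(\mu_t)_{t\in[0,1]}$ that increases in convex order. We write $C_t=C_{\mu_t}$.

\begin{definition}[Bass chain]
Let $(q_h)_{h\in(0,1]}$ be absolutely continuous probability measures and let $0=t_0<\dots<t_N=1$. A $(q_h)$-Bass chain along this partition is a Markov process $M$, constant on each $[t_i,t_{i+1})$, such that $\Law(M_{t_i},M_{t_{i+1}})$ is a $q_{t_{i+1}-t_i}$-Bass martingale from $\mu_{t_i}$ to $\mu_{t_{i+1}}$. If $q_h=q$ for all $h$, we call $M$ a $q$-Bass chain.
\end{definition}

Following Kellerer \cite{Ke72}, a c\`adl\`ag martingale $X$ is \emph{Lipschitz--Markov} if, for $s<t$ and $1$-Lipschitz $f$, the conditional expectation $\EE[f(X_t)\mid\Fcal_s]$ is a $1$-Lipschitz function of $X_s$. Such a process is Markov.

\paragraph{Reference measures at small times.}
Throughout, $\ell$ is an atomless L\'evy measure of infinite mass. We set $\ell_+(s)=\ell((s,\infty))$ and $\ell_-(s)=\ell((-\infty,-s))$ for $s\in[0,\infty]$.

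\begin{definition}[Attraction]
The family $(q_h)$ is attracted to $\ell$ if each $q_h$ has median $0$ and, for all $s>0$,
\begin{equation}\label{eq:attr}
\lim_{h\to0}\frac{q_h((s,\infty))}{h}=\ell_+(s),\quad
\lim_{h\to0}\frac{q_h((-\infty,-s))}{h}=\ell_-(s),\quad
\lim_{\delta\to0}\limsup_{h\to0}\frac1h\int_{-\delta}^{\delta}z^2q_h(dz)=0 .
\end{equation}
\end{definition}

Every $\ell$ attracts some family. Indeed, choose $\eps_h$ with $h\ell(|z|>\eps_h)=\frac14$, convolve $h\ell|_{\{|z|>\eps_h\}}+\frac34\delta_0$ with the uniform law on $[-h,h]$, and subtract a median.

The main example comes from a single law $q$ in the domain of attraction of a stable law of index $\beta\in(0,2)$. This means that $\PP(|Z|>s)$ is regularly varying of index $-\beta$ and that $\PP(Z>s)/\PP(|Z|>s)\to c_+=1-c_-\in[0,1]$. By Karamata's theorem \cite[VIII.9]{Fe71}, suitable affine images $q_h$ of $q$ are attracted to the measure given by
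\begin{equation}\label{eq:stable}
\ell_\pm(s)=c_\pm s^{-\beta},
\end{equation}
and $q$-Bass chains are $(q_h)$-Bass chains. We also recall from \cite[XVII.5]{Fe71} that $q$ lies in the Gaussian domain of attraction if and only if
\begin{equation}\label{eq:gauss}
\PP(|Z|>s)=o\big(\EE[(Z/s)^2\wedge1]\big)\qquad\text{as }s\to\infty .
\end{equation}

\subsection{Main contributions}
The three results below are proved in Section~\ref{sec:conv}. They use the following conditions.

\begin{assumption}[Regularity of the peacock]
Let $(\mu_t)_{t\in[0,1]}\subseteq\Prob_2(\RR)$ be a peacock.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} There is a Borel function $g\ge0$ such that $C_t(k)=C_0(k)+\int_0^tg_s(k)\,ds$ for all $t$ and a.e.\ $k$.
\item\label{A2} There is an open interval $I$ such that $\mu_t(I)=1$ for $t\in(0,1)$, and $(t,k)\mapsto C_t(k)$ is of class $C^4$ on $(0,1)\times I$, with $g_t=\partial_tC_t>0$ and $\rho_t:=\partial_{kk}C_t>0$.
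\end{enumerate}
\end{assumption}

Condition \ref{A1} imposes no regularity in space. The marginals may have atoms, gaps and singular parts, and no irreducibility is needed. Condition \ref{A2} is the classical setting of Dupire's formula, and includes the Bachelier and Black--Scholes marginals.

\begin{theorem}[Invariance principle]\label{thm:main}
Assume \ref{A1}. For every $\ell$ there is a Lipschitz--Markov martingale $X^\ell$ with marginals $(\mu_t)$ that has the following property. For every family $(q_h)$ attracted to $\ell$ and every sequence of partitions with vanishing mesh, the $(q_h)$-Bass chains converge in law to $X^\ell$ in $D[0,1]$.

In particular, if $q\ll\lambda$ is attracted to a stable law of index $\beta\in(0,2)$, the $q$-Bass chains converge, and the limit depends on $q$ only through $(\beta,c_+)$.
\end{theorem}

For smooth call surfaces we can identify the stable limits.

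\begin{theorem}[Non-local Dupire equation]\label{thm:dupire}
Assume \ref{A1}--\ref{A2} and let $\ell$ be given by \eqref{eq:stable}. For a.e.\ $t$ there is a left-continuous non-decreasing function $y_t:I\to\RR$, unique up to an additive constant, such that
\begin{equation}\label{eq:dupire}
\partial_tC_t(k)=\iint_{\{a,b\in I:\ a<k<b\}}\frac{c_+\rho_t(a)+c_-\rho_t(b)}{(y_t(b)-y_t(a))^{\beta}}\,da\,db
\qquad\text{for $(dk+dy_t)$-a.e.\ }k\in I .
\end{equation}
It is strictly increasing; let $T_t$ be its generalized inverse. The martingale $X=X^\ell$ is purely discontinuous, and its jumps are compensated by the kernel
\begin{equation}\label{eq:comp}
\ell\big(\{\zeta:\ T_t(y_t(X_{t-})+\zeta)-X_{t-}\in\cdot\,\}\big)\,dt\qquad\text{on }\RR\setminus\{0\}.
\end{equation}
Distinct pairs $(\beta,c_+)$ give distinct laws.
\end{theorem}

Thus $X^\ell$ jumps like a stable process seen through an increasing map, and the call surface determines this map. The index may be smaller than $1$, in which case the stable process itself has no mean.

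To state the Gaussian counterpart, put
\[
\Ecal_\mu=\{(x,x')\in\RR^2:\ \mu((x\wedge x',x\vee x'))>0\},\qquad
\Ecal=\{(t,x,x'):\ t\in(0,1),\ (x,x')\in\Ecal_{\mu_t}\}.
\]
A jump of $X$ at time $t$ is \emph{essential} if $(t,X_{t-},X_t)\in\Ecal$, that is, if it passes over some mass of $\mu_t$.

\begin{theorem}[Domain of attraction of Dupire's model]\label{thm:gauss}
Assume \ref{A1} and let $q\ll\lambda$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $q$ satisfies \eqref{eq:gauss} and $\mu_t\ll\lambda$ for a.e.\ $t$. Along all partitions with vanishing mesh, the $q$-Bass chains converge in law in $D[0,1]$ to the unique Lipschitz--Markov martingale $X^0$ with marginals $(\mu_t)$ and no essential jumps. If a.e.\ $\mu_t$ has connected support, $X^0$ is continuous.
\item Suppose that \ref{A2} holds and \eqref{eq:gauss} fails. Along some sequence of uniform partitions with vanishing mesh, the $q$-Bass chains converge to a martingale that jumps with positive probability.
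\end{enumerate}
\end{theorem}

Taking $q$ Gaussian shows, by \cite[Corollary 2.6]{AMP25}, that $X^0$ is Dupire's model whenever the latter exists as a strong Markov martingale.

\paragraph{Relation to earlier work.}
The closest result is the Gaussian convergence theorem of \cite{BBHK20,AMP25}, which concerns finite-dimensional distributions. There the limit is identified by its marginals alone. Here the marginals do not identify it, and two further ingredients are needed. The first is an existence and uniqueness theorem for an infinitesimal version of the $q$-Bass map of \cite{AM26a}. The second is Theorem~\ref{thm:unique}: under \ref{A1}, a Lipschitz--Markov martingale is determined by its marginals and the mean measure of its essential jumps. Lowther's argument uses preservation of convexity, which is lost in the presence of jumps; see the end of \cite[Section 3]{Lo08a}.

Bass martingales driven by additive processes are introduced in \cite[Section 7]{AM26b}, with two prescribed marginals. Marini \cite{Ma26} refines the time grid for diffusive reference kernels under finitely many constraints, and proves convergence of the optimal values. Chains of left-curtain couplings are studied in \cite{HTT16,Ju18}. Their limits are identified for special classes of peacocks and need not be Markov in general.

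\paragraph{Why stretch the jumps?}
The local L\'evy models of Carr, Geman, Madan and Yor \cite{CGMY04} multiply a fixed L\'evy measure by a local speed. The speed is recovered from the forward equation by a deconvolution (see also \cite{BC15}), and one obtains a model only if the result is non-negative. Equation \eqref{eq:dupire} is the forward equation for the kernel \eqref{eq:comp}. Its unknown acts on the sizes of the jumps, and Theorem~\ref{thm:dupire} shows that, for smooth surfaces, strict absence of static arbitrage is enough to solve it.

We do not treat reference families whose limit has both a Gaussian and a jump part. Outside the setting of Theorem~\ref{thm:dupire}, we do not claim that $X^\ell$ is purely discontinuous.

\paragraph{Notations.}
The sets of probability measures on $\RR$, and of those with finite $p$-th moment, are $\Prob(\RR)$ and $\Prob_p(\RR)$. Lebesgue measure is $\lambda$, the Wasserstein distance is $\Wcal_p$, and $q\star f(x)=\int f(x+z)q(dz)$. The distribution and quantile functions of $\eta$ are $F_\eta$ and $Q_\eta$. The functions $P_\eta(k)=\int(k-x)^+\eta(dx)$ and $U_\eta(p)=\int_0^pQ_\eta$ are convex conjugates. The space $D[0,1]$ carries the $J_1$ topology. We set $v(t)=\int x^2d\mu_t$. Under \ref{A1}, $v$ is absolutely continuous with $v'(t)=2\|g_t\|_1$, and $\Wcal_2^2(\mu_s,\mu_t)\le|v(t)-v(s)|$. In particular $\Ecal$ is open. For a function $y$ we abbreviate $y_{ab}=y(b)-y(a)$.

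\section{The infinitesimal Bass map}\label{sec:inf}
In \cite{AM26a}, the $q$-Bass martingale is found by prescribing the gap between the curves $U_\mu$ and $U_\nu$. In this section we express this gap as a flux of mass, and introduce the problem that it solves when $\nu$ approaches $\mu$.

Let $\mu\preceq_c\nu$ in $\Prob_2(\RR)$ and let $q\ll\lambda$ have median $0$. Take $V$ uniform on $(0,1)$ and $Z\sim q$ independent, and put $M_0=Q_\mu(V)$. For a component $(k_-,k_+)$ with Bass measure $\alpha$ and map $T:\RR\to[k_-,k_+]\subseteq[-\infty,\infty]$, set
\[
p_-=F_\mu(k_-),\qquad p_+=F_\mu(k_+-),\qquad A=p_-+(p_+-p_-)F_\alpha .
\]
Then $T(\pm\infty)=k_\pm$ and $A(\pm\infty)=p_\pm$. Let $A^{-1}(p)=\inf\{z:A(z)\ge p\}$ and $T^{-1}(k)=\sup\{z:T(z)\le k\}$. On $\{p_-<V<p_+\}$ we put
\[
Y=A^{-1}(V),\qquad M_1=T(Y+Z),\qquad m=T(Y).
\]
Outside all these events we put $M_1=m=M_0$. This realizes the $q$-Bass martingale, and the conditional laws of $M_1$ given $V$ and given $M_0$ agree. Write $\Delta=M_1-M_0$ and $\sigma^2=\EE\Delta^2$. Since $m$ is a conditional median of $M_1$, and a median is within one standard deviation of the mean,
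\begin{equation}\label{eq:median}
(m-M_0)^2\le\EE[\Delta^2\mid V],\qquad \EE[(M_1-m)^2\mid V]\le2\,\EE[\Delta^2\mid V].
\end{equation}
For $p\in(p_-,p_+)$ we have
\begin{equation}\label{eq:tail}
\PP(M_1>k\mid V=p)=q\big((T^{-1}(k)-A^{-1}(p),\infty)\big).
\end{equation}
Outside a null set, $M_1$ and $m$ are non-decreasing in $V$. Hence the kernel satisfies $\Wcal_1(\pi_x,\pi_{x'})=|x-x'|$, and Bass chains are Lipschitz--Markov. Monotonicity also gives, for a.e.\ $p$ and $Q_\mu(p)\le x_1<x_2<k$,
\begin{equation}\label{eq:dom}
\mu((x_1,x_2))\,\PP(M_1>k\mid V=p)\le\PP(\Delta>k-x_2)\le\sigma^2/(k-x_2)^2 .
\end{equation}
Here and below, statements about upward moves have symmetric versions for downward moves, which we use without comment.

To treat atoms and gaps on the same footing, we parametrize the completed graph of $F_\eta$ by $r=k+p$. Let
\[
W_\eta(r)=\min_{k\in\RR}\big\{P_\eta(k)+\tfrac12(r-k)^2\big\},
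\]
let $\kk_\eta(r)$ be the minimizer, and put $\pp_\eta(r)=r-\kk_\eta(r)$. Then $(\kk_\eta(r),\pp_\eta(r))$ is the only point $(k,p)$ with $k+p=r$ and $F_\eta(k-)\le p\le F_\eta(k)$. Both functions are non-decreasing and $1$-Lipschitz, and they converge locally uniformly when $\eta$ converges weakly. They map the measures $d\kk_\eta$ and $d\pp_\eta$ to Lebesgue measure on $\RR$ and on $(0,1)$, respectively.

\begin{lemma}[The gap as a flux]\label{lem:gap}
Let $K(k,p)=P_\nu(k)+U_\mu(p)-kp$ for $k\in\RR$, $p\in[0,1]$. Then
\begin{gather}
K(k,p)=\EE[(M_1-k)^+;V\le p]+\EE[(k-M_1)^+;V>p],\label{eq:K}\\
W_\nu(r)-W_\mu(r)=\min_{k,p}\big\{K(k,p)+\tfrac12(r-k-p)^2\big\},\label{eq:min}\\
(C_\nu-C_\mu)(\kk_\nu(r))\le W_\nu(r)-W_\mu(r)\le(C_\nu-C_\mu)(\kk_\mu(r)),\label{eq:sandwich}
\end{gather}
and the minimum in \eqref{eq:min} is attained at $(\kk_\nu(r),\pp_\mu(r))$. For a given component, let $\Ccal_z$ be the event that $p_-<V<p_+$ and either $Y\le z<Y+Z$ or $Y+Z\le z<Y$. If $T(z)$ is finite, then
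\begin{equation}\label{eq:cross}
(W_\nu-W_\mu)\big(T(z)+A(z)\big)\le\EE\big[|M_1-T(z)|;\Ccal_z\big],
\end{equation}
and $|M_1-T(z)|\le|M_1-m|$ on $\Ccal_z$.
\end{lemma}

\begin{proof}
The right-hand side of \eqref{eq:K} equals $\EE(k-M_1)^++\EE[M_1-k;V\le p]$, and $\EE[M_1\mid V]=Q_\mu(V)$. The expression minimized in \eqref{eq:min} equals
\[
\big[P_\nu(k)+\tfrac12(r-k)^2\big]+\big[U_\mu(p)+\tfrac12(r-p)^2\big]-\tfrac12r^2 .
\]
By Moreau's identity for conjugate functions, the second bracket has minimum $\frac12r^2-W_\mu(r)$, attained at $\pp_\mu(r)$. This proves \eqref{eq:min}. For \eqref{eq:sandwich}, insert the minimizer of one envelope into the other. Finally, take $(k,p)=(T(z),A(z))$ in \eqref{eq:min} and \eqref{eq:K}. The events $\{V\le p_-\}$ and $\{V>p_+\}$ do not contribute, since $M_1\le k_-$ and $M_1\ge k_+$ there. In between, $V\le A(z)$ means $Y\le z$. This gives \eqref{eq:cross}. On $\Ccal_z$ the point $T(z)$ lies between $m$ and $M_1$.
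\end{proof}

\begin{definition}[Tangent]\label{def:tangent}
Let $\mu_n\preceq_c\nu_n$ and $0<h_n\to0$. The sequence $(\mu_n,\nu_n,h_n)$ has tangent $(\mu,\gamma)$ if $\mu_n,\nu_n\to\mu$ weakly, $\sigma_n^2:=\int x^2d(\nu_n-\mu_n)=O(h_n)$, and the functions $\gamma_n=(W_{\nu_n}-W_{\mu_n})/h_n$ are bounded in $L^1(\RR)$ and $\Gamma$-converge to $\gamma$. The last condition means that $\liminf\gamma_n(r_n)\ge\gamma(r)$ whenever $r_n\to r$, and that for each $r$ one has $\gamma_n(r_n)\to\gamma(r)$ for some $r_n\to r$.
\end{definition}

The function $\gamma:\RR\to[0,\infty]$ is then lower semicontinuous, and integrable by Fatou's lemma.

\begin{lemma}[Regular times]\label{lem:regular}
Assume \ref{A1}. For a.e.\ $t\in(0,1)$ there is $\gamma_t$ with the following property. If $s_n\le t\le t_n$ and $0<h_n=t_n-s_n\to0$, then $(\mu_{s_n},\mu_{t_n},h_n)$ has tangent $(\mu_t,\gamma_t)$, and $(C_{t_n}-C_{s_n})/h_n\to g_t$ in $L^1(\RR)$.
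\end{lemma}

The proof is given in Appendix~\ref{app}. We call such times \emph{regular}. Under \ref{A2}, the bounds \eqref{eq:sandwich} show that
\begin{equation}\label{eq:smoothgamma}
\gamma_t=g_t\circ\kk_{\mu_t}\ \text{ on }\{\kk_{\mu_t}\in I\}=(\inf I,\sup I+1),\qquad\gamma_t=0\ \text{ elsewhere}.
\end{equation}

For the rest of this section we fix a sequence with tangent $(\mu,\gamma)$, and write $\kk=\kk_\mu$, $\pp=\pp_\mu$. Let $(M_0^n,M_1^n)$ be $q_n$-Bass martingales from $\mu_n$ to $\nu_n$, realized as above. For $a<b$ define the rates
\[
\kappa_n^+(a,b)=\frac{\PP(M_1^n>\kk(b)\mid V=\pp(a))}{h_n},\qquad
\kappa_n^-(a,b)=\frac{\PP(M_1^n\le\kk(a)\mid V=\pp(b))}{h_n}.
\]
``Almost every $(a,b)$'' refers to $d\pp\otimes d\kk$ for the upper sign and to $d\kk\otimes d\pp$ for the lower sign. For $d\pp$-a.e.\ $a$, the value $\pp(a)$ is taken only at $a$, and then $Q_{\mu_n}(\pp(a))\to\kk(a)$. Likewise, for $d\kk$-a.e.\ $b$, the value $\kk(b)$ is taken only at $b$.

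\begin{lemma}[From rates to test functions]\label{lem:test}
Suppose that $\kappa_n^\pm\to\kappa^\pm$ at almost every $a<b$ with $(\kk(a),\kk(b))\in\Ecal_\mu$. For $\varphi\in C_c^1(\Ecal_\mu)$, the functions $p\mapsto h_n^{-1}\EE[\varphi(M_0^n,M_1^n)\mid V=p]$ converge in $L^1(0,1)$ to the function $\Ncal\varphi$ given by
\[
\Ncal\varphi(\pp(a))=\int_{b>a}\partial_2\varphi(\kk(a),\kk(b))\,\kappa^+(a,b)\,d\kk(b)-\int_{b<a}\partial_2\varphi(\kk(a),\kk(b))\,\kappa^-(b,a)\,d\kk(b).
\]
\end{lemma}

\begin{proof}
As $\varphi$ vanishes on the diagonal, $\varphi(x,x')=\int\partial_2\varphi(x,k)(\one_{x<k<x'}-\one_{x'\le k<x})\,dk$. Take conditional expectations. By \eqref{eq:dom} and a finite covering of $\supp(\varphi)$, the rates that appear are uniformly bounded for large $n$. Dominated convergence concludes.
\end{proof}

\begin{lemma}[Limit profiles]\label{lem:profile}
Suppose that $q_n\to\delta_0$ weakly and $\gamma(r_0)>0$. Along a subsequence, one can choose a component of $(\mu_n,\nu_n)$ and a translate of its Bass measure so that $T_n\to T$ and $A_n\to A$ pointwise, with $T$ valued in $[-\infty,\infty]$. Put $R=T+A$ and $y(r)=\inf\{z:R(z)\ge r\}\in[-\infty,\infty]$. Then:
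\begin{enumerate}[label=(\roman*)]
\item $R\le r_0$ on $(-\infty,0)$ and $R\ge r_0$ on $(0,\infty)$;
\item $T=\kk\circ R$ and $A=\pp\circ R$ outside a countable set;
\item $A_n^{-1}(\pp(a))\to y(a)$ for $d\pp$-a.e.\ $a$, and $T_n^{-1}(\kk(b))\to y(b)$ for $d\kk$-a.e.\ $b$. If $y(a)$ is finite for such an $a$, then $\pp(a)$ eventually lies in the interval $(p_-,p_+)$ of the chosen component.
\end{enumerate}
\end{lemma}

\begin{proof}
For large $n$ we have $\gamma_n(r_0)>0$, so by \eqref{eq:sandwich} the point $\kk_{\mu_n}(r_0)$ lies in a component. For this component, $k_-+p_-<r_0<k_++p_+$. Translate the Bass measure so that $T_n+A_n$ crosses the level $r_0$ at $0$, and apply Helly's theorem. This gives (i).

We have $M_1^n\le T_n(z)$ on the event $\{V\le A_n(z-Z_n)\}$, and $M_1^n\ge T_n(z)$ on its complement. Hence
\[
F_{\nu_n}(T_n(z)-)\le\EE A_n(z-Z_n)\le F_{\nu_n}(T_n(z)).
\]
At a continuity point $z$ of $A$ the middle term tends to $A(z)$. Thus $F_\mu(T(z)-)\le A(z)\le F_\mu(T(z))$, which is (ii).

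Let $a$ be such that $\pp$ takes the value $\pp(a)$ only once and $R$ takes the value $a$ at most once. For $z$ as in (ii), $z>y(a)$ implies $R(z)>a$, so $A_n(z)>\pp(a)$ eventually. Similarly $z<y(a)$ implies $A_n(z)<\pp(a)$ eventually. This proves the claims on $A_n$, and the argument for $T_n$ is the same.
\end{proof}

\subsection{Bass scales and their uniqueness}
Let $B$ be an open interval and $y:B\to\RR$ non-decreasing. On $\{(a,b)\in B^2:a<b\}$ define the measure
\[
\Phi_y(da,db)=\ell_+(y_{ab})\,d\pp(a)\,d\kk(b)+\ell_-(y_{ab})\,d\kk(a)\,d\pp(b).
\]
Its flux across $r$ is $G_y(r)=\Phi_y(a<r<b)$, which vanishes for $r\notin B$. We call $y\mapsto G_y$ the \emph{infinitesimal Bass map}. Like the map of \cite{AM26a}, it is monotone in the increments of its argument.

\begin{definition}[Bass scale]
Let $O$ be a component of the open set $\{\gamma>0\}$. A non-decreasing function $y:O\to\RR$ is a Bass scale on $O$ if $G_y\le\gamma$ everywhere on $O$ and $G_y=\gamma$ holds $dy$-a.e.
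\end{definition}

\begin{lemma}[Decay of the flux]\label{lem:decay}
Let $y:B\to\RR$ be non-decreasing with $G_y\le\gamma$, and let $R$ be a generalized inverse of $y$. Then $\int_z^{z+1}G_y(R(z'))\,dz'$ is finite and tends to $0$ as $z\to\pm\infty$.
\end{lemma}

\begin{proof}
For $s\ge0$ and $u>0$, distinguishing whether $s\wedge1\le u$ or not gives
\[
(s\wedge1)\,\ell_+(s)\le u\,\ell_+(s)+\int_{(0,\infty)}(\zeta\wedge1)\one_{\zeta\wedge1>u}\,\ell(d\zeta).
\]
Take $s=y_{ab}$ and $u=b-a$, and integrate. We have $\int(b-a)\,d\Phi_y=\int G_y\,dr$, while $d\kk\le\lambda$ and $d\pp$ has mass one. Therefore
\[
\int(y_{ab}\wedge1)\,d\Phi_y\le\int\gamma\,dr+\int(\zeta^2\wedge1)\,\ell(d\zeta)<\infty .
\]
If $a<R(z')<b$, then $y(a)\le z'\le y(b)$. The integral in the statement is thus at most $\int\one_{y(a)\le z+1,\ y(b)\ge z}\,(y_{ab}\wedge1)\,d\Phi_y$, and dominated convergence applies.
\end{proof}

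\begin{proposition}[Uniqueness]\label{prop:scale}
If $y$ and $\widetilde y$ are Bass scales on $O$, then $\ell_\pm(y_{ab})=\ell_\pm(\widetilde y_{ab})$ for almost every $a<b$ in $O$.
\end{proposition}

\begin{proof}
Let $\phi=y-\widetilde y$, $D=\Phi_y-\Phi_{\widetilde y}$ and $N=G_y-G_{\widetilde y}$. The densities of $\Phi_y$ and $\Phi_{\widetilde y}$ are a.e.\ finite because $\gamma$ is. Since $\ell_\pm$ are non-increasing, both terms of $D$ are non-negative where $\phi(a)>\phi(b)$, non-positive where $\phi(a)<\phi(b)$, and zero where $\phi(a)=\phi(b)$. It suffices to show that $D=0$.

We use the coarea formula \cite[Theorem 3.40]{AFP00}. For a.e.\ $c$, the set $E=\{\phi>c\}$ is, up to a null set, a locally finite union of intervals with disjoint closures. The counting measures of the left and right endpoints in $O$ integrate in $c$ to $(d\phi)^+\le dy$ and $(d\phi)^-\le d\widetilde y$. The measure $dy$ is the image of $\lambda$ under the inverse of $y$, so Lemma~\ref{lem:decay} shows that $G_y=\gamma<\infty$ holds $dy$-a.e. The same is true for $\widetilde y$. Consequently, for a.e.\ $c$, the function $\gamma$ is finite at all endpoints, $N\ge0$ at left endpoints, and $N\le0$ at right endpoints.

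Let $r_1<r_2$ be real numbers in the closure of $O$ such that $\gamma(r_1)+\gamma(r_2)<\infty$ and $E'=E\cap(r_1,r_2)$ is a finite union of intervals $(a_j,b_j)$. Then
\[
\int\big(\one_{E'}(a)-\one_{E'}(b)\big)\,dD=\sum_j\big(N(b_j)-N(a_j)\big)\le\gamma(r_1)+\gamma(r_2).
\]
The pairs that straddle $r_1$ or $r_2$ have $|D|$-measure at most $2\gamma(r_1)+2\gamma(r_2)$. On the pairs inside $(r_1,r_2)$, the integrand has the sign of $D$ or vanishes. Hence
\begin{equation}\label{eq:cut}
\int_{r_1<a<b<r_2}|\one_E(a)-\one_E(b)|\,d|D|\le3\big(\gamma(r_1)+\gamma(r_2)\big).
\end{equation}
Consider an end of $O$. If it is infinite, $\gamma$ has lower limit $0$ there, being integrable. If $y$ or $\widetilde y$ is unbounded near it, $\gamma$ has lower limit $0$ there from within $O$, by Lemma~\ref{lem:decay}. In these two cases we let $r_i$ tend to the end with $\gamma(r_i)\to0$. In the remaining case the end is finite, $\gamma$ vanishes at it, and $\phi$ has bounded variation near it. For a.e.\ $c$ we may then take $r_i$ to be the end itself.

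Thus \eqref{eq:cut} shows that $D$ vanishes on the pairs separated by $\{\phi>c\}$, for a.e.\ $c$. A countable dense set of such levels separates all pairs with $\phi(a)\ne\phi(b)$.
\end{proof}

\section{Convergence of the Bass chains}\label{sec:conv}
The invariance principle follows from three statements. The first identifies the jumps made in one step.

\begin{theorem}[One-step limit]\label{thm:step}
Let $(\mu_n,\nu_n,h_n)$ have tangent $(\mu,\gamma)$, and let $q_n=q_{h_n}$ for a family attracted to $\ell$. Every component of $\{\gamma>0\}$ carries a Bass scale $y$. Put $\kappa^\pm(a,b)=\ell_\pm(y_{ab})$ if $a<b$ lie in the same component, and $\kappa^\pm(a,b)=0$ otherwise. Then the conclusion of Lemma~\ref{lem:test} holds with these $\kappa^\pm$.
\end{theorem}

By Proposition~\ref{prop:scale}, the limit $\Ncal\varphi$ depends only on $\mu$, $\gamma$, $\ell$ and $\varphi$. At a regular time $t$ we denote it by $\Ncal_t\varphi$. The second statement provides compactness.

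\begin{proposition}[Tightness]\label{prop:tight}
Assume \ref{A1}. Any sequence of Bass chains $M^n$ with vanishing mesh is tight in $D[0,1]$. Its limit points are Lipschitz--Markov martingales with marginals $(\mu_t)$ and no fixed times of discontinuity. Moreover, the quadratic variations of all finite-step martingales that are closed by a variable of law $\mu_1$ form a uniformly integrable family.
\end{proposition}

The third says that nothing beyond the essential jumps has to be identified. The \emph{mean jump measure} of $X$ is $\EE\sum_{t:X_{t-}\ne X_t}\delta_{(t,X_{t-},X_t)}$.

\begin{theorem}[Marginals and jumps determine the law]\label{thm:unique}
Assume \ref{A1}. If two Lipschitz--Markov martingales with marginals $(\mu_t)$ have mean jump measures that agree on $\Ecal$, then they have the same law.
\end{theorem}

Theorems~\ref{thm:step} and \ref{thm:unique} are proved in Sections~\ref{sec:step} and \ref{sec:unique}. Proposition~\ref{prop:tight} is proved in Appendix~\ref{app}, together with the following regularity result.

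\begin{proposition}[Regularity of stable Bass scales]\label{prop:ac}
Assume \ref{A1}--\ref{A2}, let $\ell$ be given by \eqref{eq:stable}, and let $t$ be regular. The Bass scale $y$ of $(\mu_t,\gamma_t)$ satisfies $\lambda\ll dy$ on its domain.
\end{proposition}

We first deduce Theorems~\ref{thm:main} and \ref{thm:dupire}. Theorem~\ref{thm:gauss} is proved in Section~\ref{sec:gauss}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X$ be a limit point of the chains $M^n$ and let $\varphi\in C_c^1(\Ecal)$. The functional $\Sigma(\omega)=\sum_t\varphi(t,\omega_{t-},\omega_t)$ is continuous on $D[0,1]$, and is bounded by a multiple of the sum of the squared jumps. By Proposition~\ref{prop:tight}, $\EE\Sigma(M^n)\to\EE\Sigma(X)$ along the subsequence. Let $[s_n,t_n)$ be the cell of the $n$-th partition that contains $t$. Since $\varphi$ is Lipschitz in time and vanishes near the diagonal,
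\begin{equation}\label{eq:riemann}
\EE\Sigma(M^n)=\int_0^1\frac{\EE\,\varphi(t,M^n_{s_n},M^n_{t_n})}{t_n-s_n}\,dt+o(1).
\end{equation}
The integrand is bounded by a multiple of $(v(t_n)-v(s_n))/(t_n-s_n)$, which converges in $L^1(0,1)$. At regular times it converges by Theorem~\ref{thm:step}. Hence
\[
\EE\Sigma(X)=\int_0^1\int_0^1\Ncal_t[\varphi(t,\cdot)](p)\,dp\,dt .
\]
On $\Ecal$, the mean jump measure of $X$ thus depends only on $\ell$ and the peacock. By Theorem~\ref{thm:unique}, so does the law of $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dupire}]
Let $t$ be regular. By \eqref{eq:smoothgamma}, the set $\{\gamma_t>0\}$ is a single interval. The map $\kk$ sends it diffeomorphically onto $I$, and $d\pp=\rho_t(\kk)\,d\kk$. In the variable $k\in I$, the flux $G_y$ is the right-hand side of \eqref{eq:dupire}. By Proposition~\ref{prop:ac}, the Bass scale $y_t$ solves \eqref{eq:dupire}. It is strictly increasing, as otherwise its flux would be infinite on an interval.

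Conversely, let $y$ solve \eqref{eq:dupire}. The function $G_y$ is lower semicontinuous by Fatou's lemma and $g_t$ is continuous, so $G_y\le g_t$ everywhere. Thus $y$ is a Bass scale. One of $\ell_\pm$ is strictly decreasing, so Proposition~\ref{prop:scale} shows that $y-y_t$ is constant.

The set $\Ecal_{\mu_t}$ does not depend on $t\in(0,1)$, and contains all pairs of distinct points of the closure of $I$. For $\varphi\in C^1_c(\Ecal_{\mu_t})$, Fubini's theorem gives
\[
j_t(x):=\Ncal_t\varphi(F_{\mu_t}(x))=\int\varphi\big(x,T_t(y_t(x)+\zeta)\big)\,\ell(d\zeta).
\]
Here $T_t(y_t(x)+\zeta)$ is finite for $\ell$-a.e.\ $\zeta$, because the flux is finite. Let $s<s'$, and let $H$ be a bounded continuous function of finitely many coordinates up to time $s$. The argument for \eqref{eq:riemann} and the Markov property give
\[
\EE\Big[H(X)\sum_{s<t\le s'}\varphi(X_{t-},X_t)\Big]=\lim_n\int_s^{s'}\EE\big[H(M^n)j_t^n(M_t^n)\big]dt,\quad
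j^n_t(x)=\frac{\EE[\varphi(x,M^n_{t_n})\mid M^n_{s_n}=x]}{t_n-s_n}.
\]
By Theorem~\ref{thm:step}, $\|j_t^n-\psi\|_{L^1(\mu_{s_n})}\to\|j_t-\psi\|_{L^1(\mu_t)}$ for every bounded continuous $\psi$. Approximating $j_t$ by such functions, we find that the limit equals $\int_s^{s'}\EE[H(X)j_t(X_t)]\,dt$. This identifies the compensator \eqref{eq:comp}; it has a jointly measurable version, being obtained as an $L^1$ limit.

By \eqref{eq:comp} and \eqref{eq:dupire},
\[
\EE\sum_t(X_t-X_{t-})^2=2\int_0^1\!\!\int_IG_{y_t}(k)\,dk\,dt=2\int_0^1\|g_t\|_1\,dt=v(1)-v(0).
\]
So the continuous martingale part of $X$ vanishes. Finally, the law of $X$ determines the functions $c_\pm(y_t(b)-y_t(a))^{-\beta}$. These determine $c_\pm$, and $\beta$ is the only exponent for which their sum, raised to the power $-1/\beta$, is an additive function of the interval $(a,b)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:step}}\label{sec:step}
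\paragraph{Idea of the proof.}
The gap across a level $r$ is the sum of the fluxes created by large and by small values of $Z$. Discarding the small values gives $G_y\le\gamma$. They may matter at a given level. However, a move of size $|Z|$ crosses only a length $|Z|$ of the $z$-axis, so small moves are negligible at almost every $z$. Since $dy$ is the image of Lebesgue measure on that axis, this gives equality $dy$-a.e.

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Fix a component $O$ of $\{\gamma>0\}$ and $r_0\in O$, and apply Lemma~\ref{lem:profile}. The function $y$ is finite on the interval $B=(R(-\infty),R(\infty))$, which at this stage could be empty. It equals $-\infty$ below $R(-\infty)$ and $+\infty$ above $R(\infty)$. We write $G_y$ for the flux of $y|_B$. By \eqref{eq:tail}, \eqref{eq:attr} and the continuity of $\ell_\pm$, for almost every $a<b$ in $B$,
\begin{equation}\label{eq:rates}
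\liminf_n\kappa_n^\pm(a,b)\ge\ell_\pm(y_{ab}),\qquad\text{and}\qquad\kappa_n^\pm(a,b)\to\ell_\pm(y_{ab})\ \text{ if }y_{ab}>0 .
\end{equation}

\noindent\emph{Step 1: $G_y\le\gamma$.}
Given $r$, choose $r_n\to r$ with $\gamma_n(r_n)\to\gamma(r)$. The points $(k_n,p_n)=(\kk_{\nu_n}(r_n),\pp_{\mu_n}(r_n))$ converge to $(\kk(r),\pp(r))$. By \eqref{eq:min} and \eqref{eq:K}, with integrals over $a<r<b$,
\begin{equation}\label{eq:fatou}
\gamma_n(r_n)\ge\iint_{\pp(a)<p_n,\ \kk(b)>k_n}\kappa_n^+\,d\pp(a)\,d\kk(b)+\iint_{\kk(a)<k_n,\ \pp(b)>p_n}\kappa_n^-\,d\kk(a)\,d\pp(b).
\end{equation}
Almost every pair $a<r<b$ eventually belongs to the domain of integration. Fatou's lemma and \eqref{eq:rates} give $\gamma(r)\ge G_y(r)$.

\medskip\noindent\emph{Step 2: $\gamma(R(z))\le G_y(R(z))$ for a.e.\ $z$ at which $R(z)$ is finite.}
Let $z$ be such a point at which Lemma~\ref{lem:profile}(ii) holds. By \eqref{eq:cross} and $\Gamma$-convergence,
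\[
\gamma(R(z))\le\liminf_nh_n^{-1}\,\EE\big[|M_1^n-T_n(z)|;\Ccal_z\big].
\]
Fix $\delta>0$. The contribution of $\{|Z_n|\le\delta\}$ is at most $H_n^\delta(z)=h_n^{-1}\EE[|M^n_1-m_n|;\Ccal_z,|Z_n|\le\delta]$. By Fubini's theorem and \eqref{eq:median},
\begin{equation}\label{eq:small}
\int_\RR H_n^\delta\,dz\le\frac{\EE\big[|M_1^n-m_n|\,|Z_n|;|Z_n|\le\delta\big]}{h_n}\le\Big(\frac{2\sigma_n^2}{h_n}\Big)^{1/2}\Big(\frac{\EE[Z_n^2;|Z_n|\le\delta]}{h_n}\Big)^{1/2}.
\end{equation}
The contribution of $\{Z_n>\delta\}$ equals
\[
\int_{p_-}^{A_n(z)}\int_{T_n(z)}^\infty h_n^{-1}\,q_n\Big(\big(\delta\vee(T_n^{-1}(k)-A_n^{-1}(p)),\infty\big)\Big)\,dk\,dp .
\]
The region $k>T_n(z)+L$ contributes at most $h_n^{-1}\EE(|M_1^n-m_n|-L)^+\le2\sigma_n^2/(Lh_n)$. The remaining region is bounded, and so is the integrand. Substitute $p=\pp(a)$ and $k=\kk(b)$. By Lemma~\ref{lem:profile}, the upper limit of the integrand, extended by zero, is a.e.\ at most $\one_{a<R(z)<b}\,\ell_+(y_{ab})$. This vanishes a.e.\ unless $a,b\in B$. Apply the reverse Fatou lemma, let $L\to\infty$, and treat $\{Z_n<-\delta\}$ in the same way. We obtain
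\[
\gamma(R(z))\le G_y(R(z))+\liminf_nH_n^\delta(z).
\]
By \eqref{eq:small}, \eqref{eq:attr} and Fatou's lemma, the last term decreases to $0$ for a.e.\ $z$ as $\delta\downarrow0$.

\medskip\noindent\emph{Step 3: $y|_O$ is a Bass scale.}
Suppose that $R(\infty)$ is finite. Step 2 and Lemma~\ref{lem:decay} give $z_j\to\infty$ with $\gamma(R(z_j))\to0$. By lower semicontinuity, $\gamma(R(\infty))=0$. The same holds at $-\infty$. Since $R(-\infty)\le r_0\le R(\infty)$, it follows that $O\subseteq B$. By Step 1, no mass of $\Phi_y$ straddles a finite end of $O$, so $y|_O$ and $y|_B$ have the same flux on $O$. Finally, $dy$ is the image of $\lambda$ under $R$, and Step 2 shows that $G_y=\gamma$ holds $dy$-a.e.\ on $O$.

\medskip\noindent\emph{Step 4: convergence.}
By a diagonal argument, one subsequence serves all components. We check the hypothesis of Lemma~\ref{lem:test} along it. Let $a<b$ with $(\kk(a),\kk(b))\in\Ecal_\mu$.

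Suppose that $a$ and $b$ lie in one component. There are $a<r_1<r_2<b$ with $\kk(a)<\kk(r_1)$, $\pp(r_1)<\pp(r_2)$ and $\kk(r_2)<\kk(b)$. Assume that $y_{ab}=0$. Then $G_y$ is infinite near $r_2$ if $\ell_+(0)=\infty$, and near $r_1$ if $\ell_-(0)=\infty$. One of these cases occurs, which contradicts $G_y\le\gamma\in L^1$. Hence $y_{ab}>0$, and \eqref{eq:rates} applies.

Otherwise, apart from countably many values of $a$ and $b$, there is $r\in(a,b)$ with $\gamma(r)=0$. For $r_n,k_n,p_n$ as in Step 1, Lemma~\ref{lem:gap} and monotonicity give
\[
(p_n-\pp(a))^+\,(\kk(b)-k_n)^+\,\kappa_n^+(a,b)\le\gamma_n(r_n)\to0 .
\]
For almost every $(a,b)$ the first two factors have positive limits, so $\kappa_n^+(a,b)\to0$.

Thus every subsequence has a further subsequence along which Lemma~\ref{lem:test} applies. By Proposition~\ref{prop:scale} the limit is always the same.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}\label{sec:unique}
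From Lowther \cite{Lo08a} we take the idea of using the marginals to eliminate the diffusive part from the backward equation, so that only a jump term remains. We replace convexity by an $L^2$ estimate in which only Lipschitz functions occur.

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Call the two martingales $X$ and $\widetilde X$. The expected sum of the squared jumps on $(s,t]$ is at most $v(t)-v(s)$. Hence the mean jump measures have the form $dt\,J_t(dx,dx')$ and $dt\,\widetilde J_t(dx,dx')$, and $J_t=\widetilde J_t$ on $\Ecal_{\mu_t}$ for a.e.\ $t$.

\medskip\noindent\emph{Step 1.}
We show that there is a sequence $h_j\to0$ such that, for a.e.\ $t$,
\begin{equation}\label{eq:vague}
h_j^{-1}\Law(X_{t-h_j},X_t)\to J_t\quad\text{vaguely off the diagonal},
\end{equation}
and likewise for $\widetilde X$. Let $\varphi\in C_c(\RR^2)$ vanish on $\{|x-x'|<\eps\}$, and consider
\[
\frac1h\int_h^1\Big|\varphi(X_{t-h},X_t)-\sum_{t-h<s\le t}\varphi(X_{s-},X_s)\Big|\,dt .
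\]
This tends to $0$ pathwise. Indeed, for small $h$ the integrand vanishes unless $(t-h,t]$ contains one of the finitely many jumps of size at least $\eps/2$, and on such windows it is uniformly small. The expression is bounded by a multiple of $[X]_1$ plus a multiple of the average, over $u\in[0,h)$, of the quadratic variation of $X$ along the grid $u+h\mathbb N$. So it is uniformly integrable by Proposition~\ref{prop:tight}. Therefore $h^{-1}\EE\varphi(X_{t-h},X_t)\to J_t(\varphi)$ in $L^1(dt)$. A diagonal argument over a countable dense set of test functions gives \eqref{eq:vague}.

\medskip\noindent\emph{Step 2.}
For $s<t$ and Lipschitz functions $u,f$, put
\[
\Bcal_{s,t}(u,f)=\EE[u(X_s)f(X_t)]-\EE[u(\widetilde X_s)f(\widetilde X_t)].
\]
The function $\int_x^{x'}(u(x)-u(k))f'(k)\,dk$ differs from $u(x)f(x')$ by a function of $x$ plus a function of $x'$, both of at most quadratic growth. We may therefore use it to compute $\Bcal_{s,t}$. It is bounded by $\Lip(u)\,|x'-x|\,\big|\int_x^{x'}|f'|\big|$.

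For a bounded $\psi\ge0$ one has $\big(\int_x^{x'}\psi\big)^2\le2\|\psi\|_\infty\big|\int_x^{x'}\psi(k)|x'-k|\,dk\big|$. The martingale property gives
\begin{equation}\label{eq:tanaka}
\EE\big[|X_t-k|;\ k\text{ lies between }X_s\text{ and }X_t\big]=C_t(k)-C_s(k)\qquad\text{for a.e.\ }k.
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\EE\Big[|X_t-X_s|\,\Big|\int_{X_s}^{X_t}\psi\Big|\Big]\le(v(t)-v(s))^{1/2}\Big(2\|\psi\|_\infty\int\psi\,(C_t-C_s)\,dk\Big)^{1/2}.
\end{equation}
The same holds for $\widetilde X$. In particular,
\begin{equation}\label{eq:Bbound}
|\Bcal_{s,t}(u,f)|\le2\,\Lip(u)\,\Lip(f)\,(v(t)-v(s)).
\end{equation}

\noindent\emph{Step 3.}
Let $t$ be regular, and such that \eqref{eq:vague} holds for both processes and $J_t=\widetilde J_t$ on $\Ecal_{\mu_t}$. We claim that, for every Lipschitz function $f$,
\begin{equation}\label{eq:Bzero}
|f|_t:=\limsup_j\ \sup_{\Lip(u)\le1}h_j^{-1}|\Bcal_{t-h_j,t}(u,f)|=0 .
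\end{equation}
The seminorm $|f|_t$ depends only on the values of $f$ on $\supp(\mu_t)$. We may thus assume that $f$ is affine on each complementary interval. Then $f'=\psi\circ F_{\mu_t}$ a.e., for a bounded Borel function $\psi$ on $[0,1]$. By \eqref{eq:CS}, $|f|_t^2$ is at most a multiple of $\|f'\|_\infty\int|f'|g_t\,dk$. Approximate $\psi$ in $L^1((F_{\mu_t})_\#(g_t\,dk))$ by uniformly bounded linear combinations of $1$ and of the functions $\one_{(c,1]}$, $c\in(0,1)$. The set $\{F_{\mu_t}>c\}$ is a half-line with endpoint in $\supp(\mu_t)$, and $\Bcal_{s,t}(u,f)=0$ for affine $f$. So it suffices to treat $f=(\cdot-b)^+$ with $b\in\supp(\mu_t)$.

In this case the martingale property gives $\Bcal_{s,t}(u,f)=\EE\varphi_u(X_s,X_t)-\EE\varphi_u(\widetilde X_s,\widetilde X_t)$, where
\[
\varphi_u(x,x')=(u(x)-u(b))\,|x'-b|\,\one_{(x-b)(x'-b)<0}.
\]
These functions are locally equicontinuous for $\Lip(u)\le1$, and vanish outside $\Ecal_{\mu_t}$. Let $\chi\in C_c(\RR^2\setminus\{(b,b)\})$ take values in $[0,1]$ and equal $1$ where $\delta\le|x-b|\vee|x'-b|\le1/\delta$. The functions $\chi\varphi_u$ are supported in one compact set off the diagonal and form a relatively compact family. By \eqref{eq:vague}, their contribution to \eqref{eq:Bzero} is zero. Moreover,
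\[
(1-\chi)|\varphi_u|\le2|x'-x|\,\Big|\int_x^{x'}\psi_\delta\Big|,\qquad\psi_\delta(k)=\one_{|k-b|<\delta\text{ or }|k-b|>1/(2\delta)} .
\]
By \eqref{eq:CS}, this part contributes at most a multiple of $(\int\psi_\delta g_t\,dk)^{1/2}$. Letting $\delta\to0$ proves \eqref{eq:Bzero}.

\medskip\noindent\emph{Step 4.}
Fix $\tau\in(0,1]$ and a $1$-Lipschitz function $f$. For $t\le\tau$, let $f_t$ and $\widetilde f_t$ be $1$-Lipschitz versions of $\EE[f(X_\tau)\mid X_t=\cdot\,]$ and $\EE[f(\widetilde X_\tau)\mid\widetilde X_t=\cdot\,]$. Set $u_t=f_t-\widetilde f_t$ and $e(t)=\int u_t^2\,d\mu_t$. For $s<t\le\tau$,
\begin{align*}
e(s)&=\EE[u_s(X_s)f_t(X_t)]-\EE[u_s(\widetilde X_s)\widetilde f_t(\widetilde X_t)]\\
&=\Bcal_{s,t}(u_s,f_t)+\EE[u_s(\widetilde X_s)u_t(\widetilde X_t)]\le\Bcal_{s,t}(u_s,f_t)+\tfrac12e(s)+\tfrac12e(t).
\end{align*}
Thus $e(s)-e(t)\le2\Bcal_{s,t}(u_s,f_t)$. By \eqref{eq:Bbound}, $e+8v$ is non-decreasing. Since $v$ is absolutely continuous, $e$ is a.e.\ differentiable and $e(\tau)-e(s)\ge\int_s^\tau e'$. By \eqref{eq:Bzero}, $e'\ge0$ a.e. As $e(\tau)=0$, we conclude that $e=0$. The two Markov processes have the same marginals and the same transition kernels, hence the same law.
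\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{sec:gauss}
We may assume that $q$ has median $0$.

\begin{proof}[Proof of (i)]
Let $t$ be regular with $\mu=\mu_t\ll\lambda$, and consider the steps of the chains that straddle $t$. We claim that
\begin{equation}\label{eq:norate}
\PP(M_1^n>k\mid V=p)=o(h_n)\qquad\text{for a.e.\ $p$ and all $k$ with }p<F_\mu(k).
\end{equation}
Fix $p<p'<p''<F_\mu(k)$. Regard $m_n$ as a function of $V$. By \eqref{eq:median} and $\Wcal_2(\mu_n,\mu)\le\sigma_n$, we have $\|m_n-Q_\mu\|_{L^2(0,1)}\le2\sigma_n$. By monotonicity, for large $n$ both $m_n$ and $Q_{\mu_n}$ are smaller than $k$ a.e.\ on $(0,p'')$. Consider those $n$ for which the probability in \eqref{eq:norate} is not zero. Then $p$ belongs to the interval $(p_-,p_+)$ of a component with $k_+>k$, and so does $p'$. By \eqref{eq:tail}, the probability equals $\PP(Z>L_n)$, where $L_n=T_n^{-1}(k)-A_n^{-1}(p)$. On $\{p<V<p'\}$, the variable $Y$ lies in $[A_n^{-1}(p),T_n^{-1}(k)]$, an interval of length $L_n$.

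We use an elementary quantization bound. Since $\mu\ll\lambda$, there is $\eta>0$ such that sets of Lebesgue measure at most $2\eta$ have $\mu$-measure at most $(p'-p)/2$. A function with at most $N$ values therefore differs from $Q_\mu$ by at least $\eta/N$ on half of $(p,p')$. Its distance from $Q_\mu$ in $L^2(p,p')$ is at least $c/N$, with $c>0$ fixed.

For $\zeta\ne0$, round $Y$ to a point $Y_\zeta$ of $\zeta\mathbb Z$ between $Y$ and $Y+\zeta$. On $\{p<V<p'\}$, the variable $T_n(Y_\zeta)$ takes at most $L_n/|\zeta|+2$ values and lies between $m_n$ and $T_n(Y+\zeta)$. Hence
\[
\tfrac c3\big(|\zeta|/L_n\wedge1\big)\le\|T_n(Y+\zeta)-m_n\|_{L^2(p,p')}+2\sigma_n .
\]
Square, integrate against $q(d\zeta)$, and use \eqref{eq:median}. This gives $\EE[(Z/L_n)^2\wedge1]=O(h_n)$. In particular $L_n\to\infty$, and \eqref{eq:gauss} yields \eqref{eq:norate}.

So Lemma~\ref{lem:test} applies with $\kappa^\pm=0$. By \eqref{eq:riemann}, no limit point has essential jumps, and Theorem~\ref{thm:unique} gives convergence. If $\supp(\mu_t)$ is an interval, it contains the earlier supports. By \eqref{eq:vague}, $J_t$ is then carried by $\Ecal_{\mu_t}$ for a.e.\ such $t$. This proves the last assertion.
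\end{proof}

\begin{proof}[Proof of (ii)]
Choose $d_n\to\infty$ with $\PP(|Z|>d_n)\ge c\,\EE[(Z/d_n)^2\wedge1]$ for some $c>0$. Put $Z_n=Z/d_n$ and $1/h_n=\lceil1/\PP(|Z_n|>1)\rceil$. Then
\begin{equation}\label{eq:bad}
\PP(|Z_n|>1)\ge h_n,\qquad\EE[Z_n^2\wedge1]=O(h_n).
\end{equation}
Use the uniform partitions of step $h_n$, and pass to a convergent subsequence. Suppose that the limit is continuous. The largest jump of $M^n$ then tends to $0$ in probability. By uniform integrability, the expected sum of the squares of the jumps larger than any fixed $\eps$ tends to $0$. Along a further subsequence there is thus a regular time $t$ such that the steps straddling $t$ satisfy
\begin{equation}\label{eq:lindeberg}
\EE[\Delta_n^2;|\Delta_n|>\eps]=o(h_n)\qquad\text{for all }\eps>0 .
\end{equation}
Let $r_0\in O=\{\gamma_t>0\}$ and $k_0=\kk(r_0)$. Apply Lemma~\ref{lem:profile} with $q_n=\Law(Z_n)$. By \eqref{eq:dom} and \eqref{eq:lindeberg}, $\kappa_n^\pm\to0$ a.e.\ on $\{a<b\}\cap O^2$. If $R$ were not identically $r_0$ on $(-\frac12,\frac12)$, then $y$ would be finite and oscillate by less than $1$ on some subinterval of $O$. There \eqref{eq:tail} and \eqref{eq:bad} would give $\liminf(\kappa_n^++\kappa_n^-)\ge1$ a.e. Hence $T_n\to k_0$ and $A_n\to F_{\mu_t}(k_0)$ uniformly on $[-\frac14,\frac14]$. By \eqref{eq:cross} and Fatou's lemma,
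\[
\tfrac12\gamma_t(r_0)\le\liminf_n\int_{-1/4}^{1/4}h_n^{-1}\,\EE\big[|M_1^n-T_n(z)|;\Ccal_z\big]\,dz .
\]
Fix $\eps>0$ and let $n$ be large. Since $F_{\mu_t}$ is strictly increasing near $k_0$, the inequality $Y\le z$ implies $M_0^n\le k_0+2\eps$, and $Y>z$ implies $M_0^n\ge k_0-2\eps$. On $\Ccal_z\cap\{|M_0^n-k_0|>2\eps\}$ we therefore have $|M_1^n-T_n(z)|\le|\Delta_n|\one_{|\Delta_n|>\eps}$. This event is negligible by \eqref{eq:lindeberg}. The rest contributes at most
\[
h_n^{-1}\EE\big[|M_1^n-m_n|\,(|Z_n|\wedge1);|M_0^n-k_0|\le2\eps\big]
=O(1)\Big(h_n^{-1}\EE\big[\Delta_n^2;|M_0^n-k_0|\le2\eps\big]\Big)^{1/2},
\]
by \eqref{eq:median} and \eqref{eq:bad}. By \eqref{eq:lindeberg} and \eqref{eq:tanaka}, the upper limit of the term in parentheses is at most $2\int_{|k-k_0|\le3\eps}g_t\,dk$. Letting $\eps\to0$ gives $\gamma_t(r_0)=0$, a contradiction.
\end{proof}

\appendix
\section{Postponed proofs and auxiliary results}\label{app}

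\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Write $W_t=W_{\mu_t}$. The convergence to $g_t$, and with it the bound on $\sigma_n^2$, holds at the Lebesgue points of $t\mapsto g_t\in L^1(\RR)$. By \eqref{eq:sandwich}, $t\mapsto\int(W_t-W_0)\,dr$ is finite and non-decreasing. The $L^1$ bound on $\gamma_n$ holds wherever this function is differentiable.

For a bounded open interval $B$ with rational endpoints, let $\omega(s,t)=\inf_B(W_t-W_s)$. This interval function is non-negative and superadditive. We recall the classical argument for its differentiability. Let $\omega_0(s,t)$ be the infimum of the sums of $\omega$ over the partitions of $[s,t]$. It is non-negative and additive, hence a.e.\ differentiable. The difference $\omega_1=\omega-\omega_0$ is non-negative and superadditive, and for any $\eps>0$ its sum over some partition of $[0,1]$ is less than $\eps$. Consider the points lying in arbitrarily short intervals $[s,t]$ with $\omega_1(s,t)>\delta(t-s)$. Vitali's covering theorem, applied inside the cells of that partition, bounds their outer measure by $\eps/\delta$. So $\omega_1$ has derivative $0$ a.e.

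Therefore, for a.e.\ $t$ and all $B$, the numbers $\inf_B\gamma_n$ converge to a limit $\omega_B'(t)$ that does not depend on $(s_n,t_n)$. This is $\Gamma$-convergence to $\gamma_t(r)=\sup_{B\ni r}\omega'_B(t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
\emph{Uniform integrability.} Split the closing variable $\xi$ into $\xi\one_{|\xi|\le L}$ and $\xi\one_{|\xi|>L}$. The quadratic variation of the martingale closed by the first part has second moment $O(L^4)$, by Burkholder's inequality. For the second part, it has mean at most $\int_{|x|>L}x^2d\mu_1$.

\medskip\noindent\emph{Tightness.} Extend the chains by constants after time $1$. By Doob's inequality, $\sup_t|M_t^n|$ is tight. By Aldous's criterion \cite{Al78}, it remains to show that $M^n_{\tau_n+\delta_n}-M^n_{\tau_n}\to0$ in probability, for bounded stopping times $\tau_n$ and $\delta_n\downarrow0$.

Let $t_i$ and $t_j$ be the last grid points not exceeding $\tau_n$ and $\tau_n+\delta_n$. Given $\Fcal_{\tau_n}$, the absolute increment has mean $\psi_{ij}(M^n_{t_i})$, where $\psi_{ij}(x)=\EE[|M^n_{t_j}-x|\mid M^n_{t_i}=x]$ is $2$-Lipschitz. By continuity of $v$, we have $\int\psi_{ij}\,d\mu_{t_i}\le\eta_n$ for all pairs $(i,j)$ that can occur, with $\eta_n\to0$.

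Cover a large compact set by finitely many intervals $B$ of length $\eps$. For each of them take $\chi\in C_c^2$ with $\one_B\le\chi\le1$, supported within distance $\eps$ of $B$, and put $w(t)=\int\chi\,d\mu_t$. If $M^n_{t_i}\in B$ and $w(t_i)>c$, then $\psi_{ij}(M^n_{t_i})\le4\eps+\eta_n/c$. It is therefore enough to prove that
\begin{equation}\label{eq:thin}
\lim_{c\downarrow0}\limsup_n\PP\big(\exists i:\ M^n_{t_i}\in B,\ w(t_i)\le c\big)=0 .
\end{equation}
Let $\Lambda=\|\chi''\|_\infty$ and $v_i=v(t_{i+1})-v(t_i)$. By Taylor's formula, the conditional mean of $\chi(M^n_{t_{i+1}})-\chi(M^n_{t_i})$ has $L^1$ norm at most $\Lambda v_i$. Similarly $|w(t)-w(s)|\le\Lambda|v(t)-v(s)|$, so $w$ is absolutely continuous. Put $\theta_i=(2-w(t_i)/c)^+\wedge1$ and $\xi_i=\theta_i\chi(M^n_{t_i})$. By optional stopping, the probability in \eqref{eq:thin} is at most
\[
\PP(\max_i\xi_i\ge1)\le\EE\xi_0+\sum_i\EE\big(\EE[\xi_{i+1}-\xi_i\mid\Fcal_{t_i}]\big)^+ ,\qquad\text{where }\EE\xi_0\le2c .
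\]
If $[t_i,t_{i+1}]$ contains a zero of $w$, the $i$-th term is at most $w(t_{i+1})\le\int_{t_i}^{t_{i+1}}|w'|$. The sum of these bounds tends to $\int_{\{w=0\}}|w'|=0$. For large $n$, any other non-zero term comes from a cell contained in $\{0<w<3c\}$, and is at most
\[
|\theta_{i+1}-\theta_i|\,w(t_i)+\Lambda v_i\le4\Lambda v_i .
\]
These terms sum to at most $4\Lambda\int_{\{0<w<3c\}}v'$, which tends to $0$ with $c$. This proves \eqref{eq:thin}.

\medskip\noindent\emph{Limit points.} By uniform integrability and right-continuity, a limit point $X$ is a martingale with marginals $(\mu_t)$. Since $\EE(X_t-X_s)^2=v(t)-v(s)$, it has no fixed discontinuity. Hence all finite-dimensional distributions converge, and so do the restrictions to $[0,1]$. For $1$-Lipschitz $f$, write $\EE[f(M^n_t)\mid\Fcal_s]=f_n(M^n_s)$ with $f_n$ $1$-Lipschitz. The numbers $f_n(0)$ are bounded, so a subsequence of $(f_n)$ converges locally uniformly. Testing against bounded continuous functions of the past shows that $X$ is Lipschitz--Markov.
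\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ac}]
Write $\mu=\mu_t$ and $\rho=\rho_t$, and regard $y$ as a function on $I$. Since its flux is finite, $y$ is strictly increasing. Its inverse $T$ is thus continuous on the open interval $\Omega=\{T\in I\}$, and $T(\Omega)=I$. We show that the finite measure $\alpha=d(F_\mu\circ T)=\rho(T)\,dT$ on $\Omega$ is absolutely continuous. The claim follows, because then $\lambda|_I=T_\#(dT)\ll T_\#(\lambda|_\Omega)=dy$.

\medskip\noindent\emph{Step 1: a convenient approximation.}
By Proposition~\ref{prop:scale}, $y$ is unique up to a constant, so we are free to choose the approximation. Take $\mu_n=\mu$ and $\nu_n=\mu_{t+h}$, with $h=h_n\to0$. This pair is irreducible. Let $q_n$ be rescalings of one law, of median $0$, in the domain of attraction of \eqref{eq:stable}, whose density has a Lipschitz logarithm.

Then $T_n:\RR\to I$ is a $C^1$ bijection with positive derivative. The map $S_n=q_n\star T_n$ is finite everywhere, since translates of $q_n$ have bounded densities with respect to each other. By Tonelli's theorem it is locally absolutely continuous, with $S_n'=q_n\star T_n'>0$. Hence $A_n=F_\mu\circ S_n$ and
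\[
\alpha_n=\rho(S_n)\,dS_n,\qquad\alpha_n\ast q_n=\rho_{t+h}(T_n)\,dT_n .
\]
By Lemma~\ref{lem:profile} and the proof of Theorem~\ref{thm:step}, we may assume that $T_n\to T$ and $S_n\to T$ locally uniformly on $\Omega$.

Fix a compact interval $D\subseteq\Omega$, write $D_\delta$ for its closed $\delta$-neighbourhood, and choose $\delta$ with $D_{3\delta}\subseteq\Omega$. Let $Z,Z'\sim q_n$ be independent, and put $\bar Z=Z\one_{|Z|\le\delta}$, $\bar Z'=Z'\one_{|Z'|\le\delta}$ and $\xi_z=S_n(z-\bar Z)$. We have $\PP(|Z|>\delta)=O(h)$. For large $n$ and $z\in D_{2\delta}$, both $\xi_z$ and $T_n(z)$ stay in a fixed compact interval $I'\subseteq I$.

\medskip\noindent\emph{Step 2: three estimates.}
We claim that
\begin{gather}
\sup_{z\in D_\delta}\EE\big[|T_n(z+Z)|;|Z|>\delta\big]=O(h),\label{eq:e1}\\
\int_{D_{2\delta}}\EE|\xi_z-T_n(z)|^2\,dT_n(z)=O(h),\label{eq:e2}\\
\int_{D_{2\delta}}\big|\EE\rho(\xi_z)-\rho_{t+h}(T_n(z))\big|\,dT_n(z)=O(h).\label{eq:e3}
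\end{gather}
Choose a compact interval $B\subseteq\Omega$ to the right of $D_\delta$ with $\liminf\alpha_n(B)>0$. On the event $\{Y\in B\}$, which is independent of $Z$, we have $T_n(z+Z)\le M_1^n$, and $m_n$ is bounded. Moreover $\EE[|M_1^n-m_n|;|Z|>\delta]=O(h)$ by \eqref{eq:median} and the Cauchy--Schwarz inequality. This bounds the positive part in \eqref{eq:e1}. The negative part is symmetric.

Next, let $k=T_n(z)$. For $x\in I$ we have $\PP(S_n(z-Z)<x)=\PP(M_1^n>k\mid M_0^n=x)$. Therefore
\[
\EE|\xi_z-k|^2\le O(h)+2\int_{I'}|x-k|\,\PP\big(k\text{ lies between }x\text{ and }M_1^n\mid M_0^n=x\big)\,dx .
\]
The integral over $k$ of the last term is at most $\int_{I'}\EE[\Delta_n^2\mid M_0^n=x]\,dx\le\sigma_n^2/\min_{I'}\rho$. This proves \eqref{eq:e2}.

Finally,
\[
\EE F_\mu(\xi_z)=\EE A_n(z-Z)+O(h)=F_{\mu_{t+h}}(k)+O(h)=F_\mu(k)+O(h).
\]
By \ref{A2}, $\rho$ is a $C^2$ function of $F_\mu$. Taylor's formula gives $\EE\rho(\xi_z)=\rho(k)+O(h+\EE|\xi_z-k|^2)$. Since $\rho_{t+h}=\rho+O(h)$ on $I'$, \eqref{eq:e3} follows from \eqref{eq:e2}.

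\medskip\noindent\emph{Step 3: an elliptic bound.}
Let $\chi$ be smooth and supported in $D$. The constants below do not depend on $\chi$. Put $\psi(z)=\rho(S_n(z))\,\EE\chi(z+\bar Z')$, which is supported in $D_\delta$. Up to errors $O(h\|\chi\|_\infty)$,
\[
\int\chi\,\rho_{t+h}(T_n)\,dT_n=\int\EE\chi(z+Z')\,\alpha_n(dz)\approx\int\psi\,dS_n=\int\EE\psi(z-Z)\,dT_n\approx\int\EE\psi(z-\bar Z)\,dT_n ,
\]
where the last step uses \eqref{eq:e1}. Together with \eqref{eq:e3}, this gives
\[
\int\EE\Big[\rho(\xi_z)\big(\chi(z-\bar Z+\bar Z')-\chi(z)\big)\Big]\,dT_n(z)=O(h\|\chi\|_\infty).
\]
Fix $\vartheta\in(\beta/2,\beta\wedge1)$. By Karamata's theorem, $\EE|\bar Z|^{2\vartheta}=O(h)$. By \eqref{eq:e2} and the Cauchy--Schwarz inequality, we may thus replace $\rho(\xi_z)$ by $\rho(T_n(z))$ at a cost $O(h\|\chi\|_{C^\vartheta})$. Let
\[
\Lcal\chi(z)=\int\big(\chi(z+\zeta)+\chi(z-\zeta)-2\chi(z)\big)\,\ell(d\zeta),
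\]
which generates a symmetric $\beta$-stable semigroup $(\mathcal P_s)$. As $\bar Z'-\bar Z$ is symmetric, \eqref{eq:attr} shows that $h^{-1}\EE[\chi(z-\bar Z+\bar Z')-\chi(z)]$ converges, uniformly in $z$, to the same integral restricted to $|\zeta|\le\delta$. The omitted part is $O(\|\chi\|_\infty)$. Dividing by $h$ and passing to the limit, we find a constant $\Lambda$ such that
\begin{equation}\label{eq:elliptic}
\Big|\int\Lcal\chi\,d\alpha\Big|\le\Lambda\|\chi\|_{C^\vartheta}\qquad\text{for all smooth $\chi$ supported in }D.
\end{equation}

\noindent\emph{Step 4: conclusion.}
Let $N$ be a compact Lebesgue null set in the interior of $D$. Take $\varphi_j\in C_c^\infty$ with values in $[0,1]$, such that $\varphi_j\to\one_N$ pointwise and $\|\varphi_j\|_1\to0$. Put $w_j=\int_0^1\mathcal P_s\varphi_j\,ds$, so that $\Lcal w_j=\mathcal P_1\varphi_j-\varphi_j$. By scaling, $\|\mathcal P_s\varphi_j\|_{C^\vartheta}=O(s^{-\vartheta/\beta})$ uniformly in $j$. For fixed $s$ this norm tends to $0$, because the stable density and its derivative are bounded. Since $\vartheta<\beta$, we get $\|w_j\|_{C^\vartheta}\to0$.

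Let $\eta$ be smooth, supported in $D$, and equal to $1$ on $N$. As $1+\vartheta>\beta$, the product rule for $\Lcal$ gives $\|\Lcal(\eta w_j)-\eta\Lcal w_j\|_\infty=O(\|w_j\|_{C^\vartheta})$. Applying \eqref{eq:elliptic} to $\chi=\eta w_j$ yields $\alpha(N)=\lim_j\int\eta\varphi_j\,d\alpha=0$.
\end{proof}

\end{document}
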